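\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}
\begin{document}
\title{Nonparametric identification of tactical regimes and player roles:\\
a Kruskal theorem with hidden permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Football tracking data can be modeled as a mixture of tactical regimes. In each regime, $d\geq3$ roles are located independently and handed to the players by a hidden permutation. We ask when a model with $l$ regimes is identified among all models with at most $l$ regimes and arbitrary role distributions. We prove that it suffices for the roles of any $s\geq 2$ regimes to span $d+2s-1$ dimensions. This bound is sharp. It comes from an extension of the theorems of Kruskal and of Lovitz and Petrov to product tensors with shuffled factors, which include the terms of Chow decompositions. When the roles within each regime are linearly independent, we give two further criteria that allow exponentially many regimes in a space of dimension $2d$. One uses ranks of the observed law. The other shows that Gaussian regimes are identified against all such nonparametric alternatives as soon as any two differ in $2\log_2 l+3$ roles, an order that is optimal in the worst case. Under any of the three criteria, with linearly independent roles in each regime, $n$ independent frames determine the regime probabilities and the role distribution functions at the rate $n^{-1/2}$, with a constant depending on the model. Under the first and the third, the same holds for the swap probabilities.
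\end{abstract}

\section{Introduction}

A football team rarely keeps one shape for a whole match. It spreads out with the ball and contracts without it, and meanwhile its players exchange positions. Tracking data records where each player stands, but neither the shape in force nor the role that he is filling. An analyst has to infer both, and needs to know whether the answer is dictated by the data or by the assumptions of the method.

\citet{bialkowski2016} estimate a formation by matching players to roles in every frame, and \citet{bauer2023} estimate one formation for each phase of play. \citet{baouan2025} combines the two tasks in a single model. A latent regime selects a formation, the $d$ roles of that formation are drawn from independent Gaussian distributions, and a latent permutation distributes them among the players. He proves identifiability for one regime from the identifiability of finite Gaussian mixtures \citep{yakowitz1968}. Such an argument compares a Gaussian model only with other Gaussian models. It leaves open whether the same law has a different explanation, with no more regimes and with roles of another shape. We shall see that this can happen even when the data follow the Gaussian model exactly.

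Without permutations, the question belongs to a well-developed theory. \citet{hall2003} and \citet{allman2009} identify mixtures of product distributions without parametric assumptions, the latter through the uniqueness theorem of \citet{kruskal1977} for tensor decompositions. \citet{lovitz2023} strengthen that theorem, and \citet{sivan2026} gives a polynomial-time algorithm under their condition. These results require each coordinate to keep its label. With hidden permutations, the law of a frame has up to $l\cdot d!$ product components built from at most $ld$ distributions, which is far outside their range. For a single regime, independent components can be recovered from unordered observations by factoring a polynomial, see \citet{lamy2012} and the work of Al-Najjar and Uhlig described in arXiv:2612.15757. A sum over several regimes does not factor in this way.

In this work, we develop the corresponding theory for several regimes. We have three aims:
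\begin{enumerate}
\item To find a sharp analogue of Kruskal's condition when the coordinates are shuffled.
\item To go beyond the linear number of regimes that this condition allows, and to determine, up to a constant factor, by how many roles Gaussian regimes must differ.
\item To estimate the regimes at the parametric rate without a parametric model for the roles.
\end{enumerate}

The unordered frame is encoded by a sum of $l$ products of $d$ linear forms, which is called a Chow decomposition or a homogeneous depth-three circuit. \citet{torrance2021} prove uniqueness of such decompositions for generic cubics. \citet{blomenhofer2025} treat cubics whose terms involve independent subspaces, as well as generic forms of odd degree. The reconstruction method of \citet{kayal2019} requires certain spaces of partial derivatives to form an exact direct sum, and \citet{baraskar2024} apply this approach to sums of monomials that share few variables. Tactical regimes are not generic, since they may have most of their roles in common. For arbitrary terms, the rank bound of \citet{saxena2013} yields uniqueness criteria of the kind used by \citet{sinha2015}, with a threshold that does not depend on $d$ but is quadratic in $l$.

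Our first result shows that the inequality of Lovitz and Petrov survives the shuffling of the factors with no loss. The proof is short and rests on Rado's theorem on independent transversals. Our second result uses the dimension of the space of partial derivatives, with which \citet{nisan1997} bound the number of terms from below. We prove that a decomposition whose terms have independent factors is unique whenever this lower bound is nearly attained. An isoperimetric inequality on the discrete cube replaces the exact direct sum. A related argument gives a logarithmic threshold for Gaussian regimes. For a practitioner, these are conditions on a model under which no change in the shape of the roles can explain its law by other regimes, unless more regimes are used.

Section~\ref{sec:model} presents the model and the theorems. Section~\ref{sec:examples} discusses their sharpness and their meaning for a team of eleven. All proofs are in the Appendix.

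\section{Modeling regimes with arbitrary role distributions}
\label{sec:model}

\subsection{The model}

Throughout, $d\geq3$ and $\mathcal P_d$ is the set of $d\times d$ permutation matrices. As in \citet{baouan2025}, a frame is
\[
Y=\Pi X\in\R^{d\times2}.
\]
A latent regime $R\in\{1,\dots,l\}$ takes the value $r$ with probability $v_r>0$. Given $R=r$, the variables $X_1,\dots,X_d,\Pi$ are independent, $X_k$ has law $P_{r,k}$, and $\Pi=Q$ with probability $w_{r,Q}$. We allow the \emph{roles} $P_{r,k}$ to be arbitrary probability measures on $\R^2$, and we place no restriction on the \emph{swap probabilities} $w_{r,Q}$. Write $\theta=(v,P,w)$, and let $P_{r,Q}$ be the law of $QX$ given $R=r$. The law of a frame is
\begin{equation}\label{eq:law}
\PP_\theta=\sum_{r=1}^l v_r\sum_{Q\in\mathcal P_d}w_{r,Q}\,P_{r,Q}.
\end{equation}
A \emph{relabeling} permutes the regimes and the roles within each regime, and adjusts $w$ accordingly. It does not change $\PP_\theta$.

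We say that \emph{the regimes of $\theta$ are identified} if the following holds. Every model with at most $l$ regimes that gives the same law to the unordered frame $\{Y_1,\dots,Y_d\}$ has exactly $l$ regimes and, after relabeling, the same $v_r$ and $P_{r,k}$. All our hypotheses concern $\theta$ alone, and the competing model is unrestricted apart from its number of regimes.

For a set $S$ of regimes, let
\[
N_S=\dim\spn\{P_{r,k}: r\in S,\ 1\leq k\leq d\},
\]
where the span is taken among signed measures. Put $N_r=N_{\{r\}}\leq d$. We call $\theta$ \emph{regular} if $N_r=d$ for every $r$. Distinct Gaussian distributions are linearly independent \citep{yakowitz1968}. In a Gaussian model, $N_S$ therefore counts the distinct roles used by $S$, and regularity means that each regime has $d$ distinct roles.

\subsection{A rank condition}

The law of a frame within one regime is a tensor of the following kind. Let $V$ be a vector space over any field. A \emph{shuffled product} with factors $x_1,\dots,x_d\in V$ is a nonzero tensor
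\[
T=\sum_{\sigma}c_\sigma\,x_{\sigma(1)}\otimes\dots\otimes x_{\sigma(d)},
\]
where $\sigma$ runs over the permutations of $\{1,\dots,d\}$ and the scalars $c_\sigma$ are arbitrary. Ordinary, symmetrized and exterior products are special cases. A finite family of tensors is \emph{connected} if it cannot be divided into two nonempty parts whose spans meet only in $0$.

\begin{theorem}\label{thm:split}
Let $T_1,\dots,T_m$ be a connected family of shuffled products, each with its own coefficients, and let $V_r$ be the span of the factors of $T_r$. Then
\[
\dim(V_1+\dots+V_m)\leq\min_r\dim V_r+\dim\spn\{T_1,\dots,T_m\}-1.
\]
\end{theorem}

For ordinary products in $U_1\otimes\dots\otimes U_d$, take $V=U_1\oplus\dots\oplus U_d$. If the $j$-th factors span $n_j$ dimensions, the inequality reads $\sum_j(n_j-1)\leq\dim\spn\{T_r\}-1$. This is the splitting theorem of \citet[Theorem 4]{lovitz2023}, which implies Kruskal's theorem. In our setting we obtain the following.

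\begin{theorem}\label{thm:K}
Suppose that
\begin{equation}\tag{K}\label{K}
N_S\geq\min_{r\in S}N_r+2|S|-1\qquad\text{for every set $S$ of at least two regimes.}
\end{equation}
Then the regimes of $\theta$ are identified. In particular, this holds if $N_S\geq d+2|S|-1$ for all such $S$.
\end{theorem}

\begin{remark}
The proof gives a uniqueness criterion for real Chow decompositions. For cubics, it requires $2s+2$ dimensions from any $s\geq2$ terms, whereas Theorem 1.1 of \citet{blomenhofer2025} requires $3s$. Their theorem also provides an algorithm, which ours does not.
\end{remark}

\subsection{Allowing exponentially many regimes}

For a regular model whose roles lie in a space of dimension $2d$, Condition \eqref{K} forces $l\leq(d+1)/2$. With labeled coordinates, one goes further by merging the coordinates into three fixed groups. This is not possible when every role can appear in every coordinate. Instead, we use splits of all sizes at once.

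Let $\tilde Y$ be the frame listed in a uniformly random order. For $0\leq j\leq d$, let $\rho_j$ be the rank of the bilinear form
\[
(g,h)\longmapsto\mathbb E\big[g(\tilde Y_1,\dots,\tilde Y_j)\,h(\tilde Y_{j+1},\dots,\tilde Y_d)\big]
\]
on bounded measurable functions. The sum $\rho=\rho_0+\dots+\rho_d$ depends only on the observed law. Each regime contributes at most $\binom dj$ to $\rho_j$, so $\rho\leq l\,2^d$.

\begin{theorem}\label{thm:S}
Suppose that $\theta$ is regular and that
\begin{equation}\tag{S}\label{S}
\rho>\Big(l-\frac1{6d^2}\Big)2^d.
\end{equation}
Then the regimes of $\theta$ are identified.
\end{theorem}

None of the ranks $\rho_j$ is required to reach its maximum $l\binom dj$. This matters here, because none does when two regimes share half of their roles.

For Gaussian roles, the criterion can be replaced by a count that does not involve $d$. In a regular model, let $\Delta_{rs}$ be the number of roles of regime $r$ that are not roles of regime $s$, and let
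\[
\varepsilon=\sum_{r\neq s}2^{-\Delta_{rs}},
\]
where the sum runs over ordered pairs.

\begin{theorem}\label{thm:G}
Suppose that $\theta$ is regular and that
\begin{equation}\tag{G}\label{G}
\text{the distinct roles of $\theta$ are linearly independent and }\varepsilon\leq1/5.
\end{equation}
Then $\rho\geq(l-\varepsilon)2^d$ and the regimes of $\theta$ are identified. In particular, this holds for a regular Gaussian model in which any two regimes differ in at least $2\log_2l+3$ roles.
\end{theorem}

\begin{remark}
Take $d$ pairs of Gaussian distributions, all distinct, and let each regime choose one member of each pair at random. The expected value of $\varepsilon$ is at most $l^2(3/4)^d$. If $l\leq(4/3)^{d/2}/(3d)$, some choice has $\varepsilon\leq1/(9d^2)$, and it satisfies both \eqref{G} and \eqref{S}. Thus both conditions allow exponentially many regimes in dimension $2d$. Since ranks are lower semicontinuous, regularity and \eqref{S} persist under all sufficiently small perturbations of the roles in total variation.
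\end{remark}

\subsection{Estimating roles and swap probabilities}

For a signed measure $\mu$ on a Euclidean space, let $\|\mu\|=\sup_a|\mu((-\infty,a])|$ be the supremum norm of its distribution function. Let $\Theta_l$ be the set of all models with $l$ regimes, where we now allow $v_r=0$ so as to include smaller models.

\begin{theorem}\label{thm:stable}
Let $\theta$ be a regular model with $l$ regimes of positive probability that satisfies \eqref{K}, \eqref{S} or \eqref{G}. There is a constant $C_\theta$ such that every $\theta'\in\Theta_l$ has a relabeling with
\begin{equation}\label{eq:stable}
\max_r|v_r-v'_r|+\max_{r,k}\|P_{r,k}-P'_{r,k}\|\leq C_\theta\|\PP_\theta-\PP_{\theta'}\|.
\end{equation}
Under \eqref{K} or \eqref{G}, the same relabeling satisfies
\begin{equation}\label{eq:swap}
\max_r\sum_{Q\in\mathcal P_d}|w_{r,Q}-w'_{r,Q}|\leq C_\theta\|\PP_\theta-\PP_{\theta'}\|.
\end{equation}
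In these two cases, $\PP_\theta$ determines the whole parameter up to relabeling.
\end{theorem}

Let $\PP_n$ be the empirical law of $n$ independent frames. Choose $\hat\theta\in\Theta_l$ that minimizes $\|\PP_{\hat\theta}-\PP_n\|$ to within $1/n$. Then
\[
\|\PP_{\hat\theta}-\PP_\theta\|\leq2\|\PP_n-\PP_\theta\|+1/n .
\]
Moreover, $\mathbb E\|\PP_n-\PP_\theta\|\leq C_d\,n^{-1/2}$ by \citet{kiefer1958}. Hence $\hat\theta$ estimates every quantity controlled by Theorem~\ref{thm:stable} at the rate $n^{-1/2}$. No smoothness of the roles and no sparsity of the permutations is needed.

\section{Examples and discussion}
\label{sec:examples}

\subsection{Sharpness of the conditions}

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $l\geq2$ and $d\geq2l-2$. There is a regular model with $l$ regimes that are not identified, although the inequality in \eqref{K} holds for every proper subset of at least two regimes and fails by only one for the full set.
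\item[(ii)] Let $l=2^m$ with $m\geq1$, and let $d\geq2m$. There is a regular Gaussian model with $l$ regimes that are not identified, although any two differ in more than $\frac15\log_2l$ roles.
\end{enumerate}
In both cases the two competing models can be taken without swaps and with the same labeled law.
\end{proposition}

Part (i) is the counterpart of the sharpness of Kruskal's inequality \citep{derksen2013}. Part (ii) and Theorem~\ref{thm:G} place the worst-case threshold for Gaussian regimes between $\frac15\log_2l$ and $2\log_2l+3$. Since the examples have no swaps, knowing the permutations would improve neither the bound in \eqref{K} nor the order of this threshold.

\subsection{A team of eleven}

Let $d=11$ and consider regular models. By Theorem~\ref{thm:K}, two Gaussian regimes are identified if they differ in three roles. Three Gaussian regimes, the largest number fitted by \citet{baouan2025}, are identified if any two differ in three roles and together they use at least $16$ distinct roles. For arbitrary distributions, up to six regimes are identified if any two of them have $22$ linearly independent roles. Appendix~\ref{app:sharp} shows that the first statement fails with two roles and the last with seven regimes. Condition \eqref{S} is meant for larger systems, since its margin is very small at $d=11$.

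\citet{baouan2025} also reports a regime that collects disorganized frames. One way to model it is to draw all $d$ locations independently from one unknown distribution, so that $N_r=1$. For a set $S$ containing this regime, \eqref{K} asks only that $N_S\geq2|S|$. Consequently, if $d\geq4$ and a regular model satisfies \eqref{K}, its regimes remain identified after one such regime is added, whatever its distribution.

\section{Conclusion}

We have given three conditions under which tactical regimes are determined by the law of the frames, with no assumption on the shape of competing roles. The rank condition is sharp and extends the Kruskal--Lovitz--Petrov criterion to hidden permutations. The other two reach exponentially many regimes in regular models. For such models, each condition also gives estimation at the parametric rate.

The results have limits. They assume that the roles are conditionally independent in the coordinates used, so they do not account for the dependence created by centering and scaling each frame. The constant $C_\theta$ comes from a compactness argument, and we give no efficient algorithm for $\hat\theta$. A polynomial-time decomposition under \eqref{K} and the exact constant in the logarithmic threshold are natural next questions.

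\appendix

\section{From frames to polynomials}
\label{app:poly}

Let $V$ be a finite-dimensional space of signed measures containing the roles of the models under comparison. We regard its elements as linear forms in the polynomial ring $\Sym V$, and write $x_{r,k}$ for $P_{r,k}$. Set
\begin{equation}\label{eq:F}
F=\sum_{r=1}^lF_r,\qquad F_r=v_r\,x_{r,1}\cdots x_{r,d}.
\end{equation}
Bounded measurable functions separate the points of $V$, so every linear functional on $V$ has the form $\mu\mapsto\int f\,d\mu$. The value of $F$ at this functional is $\mathbb E\prod_if(Y_i)$. Hence the law of the unordered frame determines $F$.

A \emph{product} is a nonzero polynomial $y_1\cdots y_d$ with $y_j\in V$. We call the decomposition \eqref{eq:F} \emph{unique} if every expression of $F$ as a sum of at most $l$ products consists of the terms $F_1,\dots,F_l$. By unique factorization, and because proportional probability measures are equal, uniqueness implies that the regimes are identified.

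Let $\cD$ be the span of the partial derivatives of $F$ of all orders, including $F$. The law of $\tilde Y$ is the symmetric tensor associated with $F$. Contracting $d-j$ of its indices gives the derivatives of order $d-j$, up to a constant. Thus $\rho_j$ is the dimension of the part of $\cD$ of degree $j$, and
\[
\rho=\dim\cD .
\]
Regularity and the three conditions are therefore statements about the vectors $x_{r,k}$ and the numbers $v_r$. They are preserved by any linear map that is injective on the span of the $x_{r,k}$. From now on, $V$ is any finite-dimensional real vector space containing these vectors.

\section{The rank condition}

We use the theorem of \citet{rado1942}: finite subsets $E_1,\dots,E_m$ of a vector space have linearly independent representatives $e_i\in E_i$ if and only if $\dim\spn\bigcup_{i\in I}E_i\geq|I|$ for every $I$. We apply it in quotient spaces. Enlarging a set of terms along minimal dependencies, and the counting in the second proof, follow \citet{lovitz2023}. A bound of the same form as Theorem~\ref{thm:split}, for linear subspaces in special position, appears in work of Bastianelli and Picco on the Cayley--Bacharach condition in Grassmannians.

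\paragraph{Proof of Theorem~\ref{thm:split}.}
For $J\subseteq\{1,\dots,m\}$, put $V_J=\sum_{r\in J}V_r$ and $L_J=\spn\{T_r:r\in J\}$. Let $J$ be nonempty and proper. We claim that there is a nonempty set $I$, disjoint from $J$, such that
\begin{equation}\label{eq:step}
\dim V_{J\cup I}-\dim V_J\leq|I|-1\leq\dim L_{J\cup I}-\dim L_J.
\end{equation}
By connectedness, there is a set $C$ disjoint from $J$ with $L_C\cap L_J\neq0$. Take $C$ minimal. Then the tensors indexed by $C$ are linearly independent, and those indexed by a proper subset of $C$ are independent modulo $L_J$. So every nonempty $I\subseteq C$ satisfies the second inequality in \eqref{eq:step}.

Suppose that none of these sets satisfies the first. Rado's theorem in $V/V_J$ then selects one factor of each $T_r$, $r\in C$, such that the selected vectors are independent modulo $V_J$. There is a linear map $p:V\to V_J$ that fixes $V_J$ pointwise and sends these vectors to $0$. The map $p^{\otimes d}$ fixes $L_J$ pointwise. It annihilates $L_C$, because every summand of a shuffled product contains each of its factors. This contradicts $L_C\cap L_J\neq0$ and proves the claim.

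Start from $J=\{r\}$ and replace $J$ by $J\cup I$ until all indices are included. By \eqref{eq:step}, the number $\dim V_J-\dim L_J$ never increases. Its initial value is $\dim V_r-1$, and $r$ is arbitrary. \qed

\paragraph{Proof of Theorem~\ref{thm:K}.}
Let $F=G_1+\dots+G_{l'}$ be a sum of $l'\leq l$ products. As a symmetric tensor, each product is a shuffled product. Divide the terms of $\sum_rF_r-\sum_sG_s$ into minimal nonempty groups with sum zero. Each group is connected, since two parts whose spans meet only in $0$ would both have sum zero.

Consider a group with $a$ terms $F_r$, indexed by $S$, and $b$ terms $-G_s$. Its span has dimension at most $a+b-1$. If $a\geq2$, Theorem~\ref{thm:split} gives
\[
N_S\leq\min_{r\in S}N_r+a+b-2,
\]
and \eqref{K} yields $b\geq a+1$. If $a\leq1$, then $b\geq1$, because the terms are nonzero. So $b\geq a$ in every group, with equality only if $a=b=1$. Since $l'\leq l$, equality holds in every group, and the decomposition is unique. \qed

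\section{Spaces of partial derivatives}

Put $D=2^d$ and $\delta=lD-\dim\cD$. An \emph{operator} is a differential operator with constant coefficients. A \emph{module} is a graded space of polynomials closed under differentiation. For a product $G=y_1\cdots y_d$, let $\cE(G)$ be the span of the subproducts $y^A=\prod_{j\in A}y_j$, where $A\subseteq\{1,\dots,d\}$. It is a module of dimension at most $D$. If the factors are linearly independent, then $\cE(G)$ has dimension $D$ and each of its elements is $hG$ for some operator $h$. Whenever $F=\sum_sG_s$, we have $\cD\subseteq\sum_s\cE(G_s)$.

For a graded space $U$ with parts $U^{(0)},\dots,U^{(d)}$, define
\[
\iota(U)=\sum_{j=0}^d(d-2j)\dim U^{(j)}.
\]
This quantity is additive in graded exact sequences, and $|\iota(U)|\leq d\dim U$.

In the next two lemmas, $x_1,\dots,x_d$ are linearly independent and $\cB=\cE(x_1\cdots x_d)$ is the space of multilinear polynomials in them. Note that $\iota(\cB)=0$.

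\begin{lemma}\label{lem:cube}
Let $U\subseteq\cB$ be a module. If $\dim U>3D/4$, then $U$ contains every element of $\cB$ of degree at most two. If $\dim U\leq3D/4$, then $\iota(U)\geq\frac12\dim U$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the family of sets $A$ such that $x^A$ is the lexicographic leading monomial of a homogeneous element of $U$. It has $\dim U^{(j)}$ members of size $j$. If $x^A$ leads $g$ and $i\in A$, then $x^{A\setminus\{i\}}$ leads $\partial g/\partial x_i$. So $\mathcal U$ is closed under taking subsets. If it omits a set of size at most two, it omits all the supersets of that set, of which there are at least $D/4$. This proves the first assertion.

In the discrete cube, $\sum_{A\in\mathcal U}(d-|A|)$ edges go upward from a member of $\mathcal U$, and $\sum_{A\in\mathcal U}|A|$ of them end in $\mathcal U$. Hence $\iota(U)$ is the number of edges between $\mathcal U$ and its complement. The smallest nonzero eigenvalue of the Laplacian of the cube is $2$. Applying this to the indicator of $\mathcal U$ gives $\iota(U)\geq2|\mathcal U|(1-|\mathcal U|/D)$, which proves the second assertion.
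\end{proof}

\begin{lemma}\label{lem:ops}
Given finitely many products $G_s$, there are operators $h_1,\dots,h_{2d}$ that annihilate $\cB$ and whose common kernel in each $\cE(G_s)$ is $\cE(G_s)\cap\cB$.
\end{lemma}

\begin{proof}
Let $H\subseteq V^*$ be the space of functionals vanishing on $x_1,\dots,x_d$. For each $s$, the restrictions of $H$ to the span of the factors of $G_s$ form a space of dimension at most $d$. For generic $\zeta_1,\dots,\zeta_d\in H$, the restrictions of the $\zeta_i$ span this space for every $s$. Choose also $\xi_k\in V^*$ with $\xi_k(x_j)=\mathbf 1_{j=k}$. Take the operators $\partial_{\zeta_i}$ and $\partial_{\xi_k}^2$, which all annihilate $\cB$. An element of $\cE(G_s)$ killed by the $\partial_{\zeta_i}$ is killed by $\partial_\zeta$ for all $\zeta\in H$, so it is a polynomial in $x_1,\dots,x_d$. If the $\partial^2_{\xi_k}$ also kill it, it is multilinear.
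\end{proof}

\paragraph{Proof of Theorem~\ref{thm:S}.}
The hypothesis is $6d^2\delta<D$. Let $F=\sum_{s\leq l'}G_s$ with $l'\leq l$. We show that some $G_s$ is proportional to $F_1$. Write $x_k=x_{1,k}$ and $\cB=\cE(F_1)$. Both $\cD$ and $\cB$ lie in $\sum_r\cE(F_r)$, whose dimension is at most $lD$. Hence
\[
\dim(\cD\cap\cB)\geq D-\delta .
\]

Let $M=\bigoplus_s\cE(G_s)$ be the external direct sum, and let $\tau:M\to\Sym V$ be summation. The image of $\tau$ contains $\cD$, so its kernel $K$ has dimension $\kappa\leq\delta$. The space $W=\tau^{-1}(\cB)$ has dimension at least $D-\delta+\kappa$. Each operator of Lemma~\ref{lem:ops}, acting componentwise, maps $W$ into $K$. Their common kernel in $W$ therefore has codimension at most $2d\kappa$. It lies in $\bigoplus_sU_s$, where $U_s=\cE(G_s)\cap\cB$. It follows that
\begin{equation}\label{eq:cover}
\sum_s\dim U_s\geq D-\delta-(2d-1)\kappa\geq D-2d\delta.
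\end{equation}

The graded map $\tau:\bigoplus_sU_s\to\cB$ has a kernel of dimension at most $\delta$. By \eqref{eq:cover}, its cokernel has dimension at most $(2d+1)\delta$. Since $\iota(\cB)=0$, additivity gives
\[
\sum_s\iota(U_s)\leq d(2d+2)\delta.
\]
If every $U_s$ had dimension at most $3D/4$, Lemma~\ref{lem:cube} and \eqref{eq:cover} would give $D-2d\delta\leq4d(d+1)\delta$. Then $D\leq(4d^2+6d)\delta\leq6d^2\delta$, a contradiction.

So some $U_s$ has dimension greater than $3D/4$. By Lemma~\ref{lem:cube}, $\cE(G_s)$ contains all $x_k$ and all $x_jx_k$ with $j\neq k$. The factors $y_1,\dots,y_d$ of $G_s$ thus form a basis of $\spn\{x_1,\dots,x_d\}$, and each $x_jx_k$ is multilinear in this basis. The vanishing of the coefficients of $y_i^2$ shows that $x_1,\dots,x_d$ have pairwise disjoint supports in the basis. These $d$ supports are nonempty, so they are singletons, and $G_s$ is proportional to $F_1$.

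The same argument applies to each $F_r$. Moreover, the $F_r$ are linearly independent. Otherwise one $\cE(F_r)$ would lie in the sum of the others, which would force $\delta\geq D$. Hence distinct $F_r$ correspond to distinct $G_s$, so $l'=l$, and all constants of proportionality equal one. \qed

\paragraph{Proof of Theorem~\ref{thm:G}.}
Extend the distinct roles to a basis $x_1,\dots,x_N$ of $V$. Then $F_r=v_rx^{A_r}$ with $|A_r|=d$ and $|A_r\setminus A_s|=\Delta_{rs}$. The bound $\varepsilon\leq1/5$ implies $\Delta_{rs}\geq4$ for $r\neq s$.

\emph{Step 1: $\delta\leq\varepsilon D$.} We count leading monomials, as is done for design polynomials by \citet{kayal2014}. Order the regimes so that $x^{A_1}>x^{A_2}>\cdots$ lexicographically. Call a pair $(r,B)$ with $B\subseteq A_r$ good if neither $B$ nor $A_r\setminus B$ lies in any $A_s$ with $s<r$. For a good pair, the derivative of $F$ with respect to the variables in $A_r\setminus B$ has leading monomial $x^B$. Distinct good pairs have distinct sets $B$, so these derivatives are independent. Of the $lD$ pairs, at most $2\sum_{s<r}2^{d-\Delta_{rs}}=\varepsilon D$ are not good. This proves the bound on $\rho$.

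\emph{Step 2: competing terms are multilinear.} Let $F=\sum_{s\leq l'}G_s$ with $l'\leq l$, where $G_s=\prod_jy_{s,j}$ and $y_{s,j}=\sum_ia_{s,j,i}\,x_i$. Let $M$ be the direct sum of $l'$ copies of the space of multilinear polynomials in new variables $t_1,\dots,t_d$. Define $\tau:M\to\Sym V$ by substituting $t_j=y_{s,j}$ in copy $s$ and summing. Its image contains $\cD$.

Fix $i$, and let $\tilde\partial$ act on copy $s$ as $\sum_ja_{s,j,i}\,\partial/\partial t_j$. The chain rule gives $\tau\tilde\partial=(\partial/\partial x_i)\tau$. Since $\partial^2/\partial x_i^2$ annihilates $\cD$, the map $\tilde\partial^2$ sends $\tau^{-1}(\cD)$ into $\ker\tau$. The first of these spaces has dimension $\dim\cD+\dim\ker\tau$. So the kernel of $\tilde\partial^2$ has dimension at least $\dim\cD$, and its rank on $M$ is at most $\delta<D/4$.

The kernel of $\tilde\partial^2$ in each copy is therefore a module of dimension greater than $3D/4$. By Lemma~\ref{lem:cube}, it contains $t_jt_k$ for $j\neq k$, which means that $a_{s,j,i}\,a_{s,k,i}=0$. Thus the factors of each $G_s$ involve pairwise disjoint sets of variables.

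\emph{Step 3: competing terms are the true monomials.} Fix $s$, and form a set $A$ by choosing one variable from each factor of $G_s$. For $B\subseteq A$, the monomial $x^B$ occurs in exactly one subproduct of $G_s$, and distinct sets $B$ give distinct subproducts. The $D$ functionals that extract the coefficients of these monomials are therefore independent on $\tau(M)$. Those for which $B$ lies in no $A_r$ vanish on $\cD$, so their number is at most $\dim\tau(M)-\dim\cD\leq\varepsilon D$. With $p_r=2^{-|A\setminus A_r|}$ and $p=\sum_rp_r$, this gives
\[
p\geq1-\varepsilon\geq4/5 .
\]
Suppose that $A$ is none of the $A_r$. Then $p_r\leq1/2$ for all $r$. The triangle inequality gives $p_rp_{r'}\leq2^{-\Delta_{rr'}}$ for $r\neq r'$, and hence $p^2\leq p/2+\varepsilon$. But $p(p-1/2)\geq6/25>\varepsilon$, a contradiction.

So every choice of $A$ is one of the $A_r$. If a factor of $G_s$ involved two variables, two such choices would differ in one element, contrary to $\Delta_{rr'}\geq4$. Thus each $G_s$ is a multiple of some $x^{A_r}$. Comparing coefficients and using $l'\leq l$ proves uniqueness.

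Finally, if all $\Delta_{rs}\geq2\log_2l+3$, then $\varepsilon\leq1/8$. \qed

\section{Stability of the parameters}

We first prove an infinitesimal form of uniqueness. Given $\dot v_r\in\R$ and $\dot x_{r,k}\in V$, let
\[
\dot F_r=\dot v_r\prod_kx_{r,k}+v_r\sum_k\dot x_{r,k}\prod_{j\neq k}x_{r,j}.
\]

\begin{lemma}\label{lem:rigid}
Assume regularity and one of \eqref{K}, \eqref{S}, \eqref{G}. If $\sum_r\dot F_r=0$, then $\dot x_{r,k}\in\R x_{r,k}$ for all $r$ and $k$.
\end{lemma}

\begin{proof}
It suffices to treat $r=1$. Write $x_k=x_{1,k}$ and $\dot x_k=\dot x_{1,k}$.

\emph{Under \eqref{K}.} Fix $k$ and let $U=\spn\{x_1,\dots,x_d,\dot x_k\}$. For a nonempty set $I$ of regimes other than the first, the roles of $I$ span, modulo $U$, at least $N_{I\cup\{1\}}-d-1\geq2|I|$ dimensions. Apply Rado's theorem with the set of roles of each regime $r\neq1$ listed twice. It selects two roles from each such regime, all independent modulo $U$. Choose a projection of $V$ onto $U$ that kills the selected roles, and extend it to a homomorphism of polynomial rings. It kills $\dot F_r$ for $r\neq1$, since each summand omits at most one role. Hence it kills $\dot F_1$. Reducing the image of $\dot F_1$ modulo $x_k$ shows that $x_k$ divides $\dot x_k\prod_{j\neq k}x_j$. So $\dot x_k\in\R x_k$.

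\emph{Under \eqref{G}.} Use the basis from the proof of Theorem~\ref{thm:G}. Each monomial of $\dot F_r$ contains at least $d-1$ variables of $A_r$. Since $\Delta_{rs}\geq4$, different $\dot F_r$ have no monomial in common. Thus $\dot F_1=0$, and reduction modulo $x_k$ concludes as before.

\emph{Under \eqref{S}.} Put $\cE_r=\cE(F_r)$. Define a linear map $\psi_r:\cE_r\to\Sym V$ by sending $\prod_{k\in A}x_{r,k}$ to $\sum_{k\in A}\dot x_{r,k}\prod_{j\in A\setminus\{k\}}x_{r,j}$. An operator $h$ sends $(v_r+t\dot v_r)\prod_k(x_{r,k}+t\dot x_{r,k})$ to a combination of its subproducts with coefficients polynomial in $t$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:var}
h\dot F_r\in\psi_r(hF_r)+\cE_r.
\end{equation}
Let $\phi:\cE_1\to(\Sym V)/\cE_1$ be the map induced by $\psi_1$. It preserves degrees. By \eqref{eq:var}, it sends $hF_1$ to the class of $h\dot F_1$, so it commutes with differentiation. In particular, $\ker\phi$ is a module.

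The tuples $(hF_1,\dots,hF_l)$ form a subspace of $\bigoplus_r\cE_r$ of dimension at least $\dim\cD=lD-\delta$. Therefore
\[
Z=\{hF_1:\ hF_r=0\text{ for all }r\neq1\}
\]
has dimension at least $D-\delta$. For an operator $h$ as in this definition, \eqref{eq:var} gives $h\dot F_1=-\sum_{r\neq1}h\dot F_r\in\sum_{r\neq1}\cE_r$. So $\phi(Z)$ lies in the image of the summation map
\[
\tau:\bigoplus_{r\neq1}\cE_r\to(\Sym V)/\cE_1 .
\]
The kernel $K$ of $\tau$ has dimension $\kappa=lD-\dim\sum_r\cE_r\leq\delta$. Let $W=\tau^{-1}(\phi(Z))$, and take the operators of Lemma~\ref{lem:ops} for $\cB=\cE_1$ and the products $F_r$, $r\neq1$. They annihilate $\phi(Z)$, so they map $W$ into $K$. Their common kernel lies in $\bigoplus_{r\neq1}(\cE_r\cap\cE_1)\subseteq K$. Hence $\dim W\leq(2d+1)\kappa$ and $\dim\phi(Z)\leq2d\delta$. It follows that
\[
\dim\ker\phi\geq D-(2d+1)\delta>3D/4.
\]
By Lemma~\ref{lem:cube}, $\ker\phi$ contains all $x_k$ and all $x_jx_k$ with $j\neq k$. The first fact says that each $\dot x_k$ is a combination of $x_1,\dots,x_d$. The second says that $\dot x_jx_k+x_j\dot x_k$ is multilinear, so the coefficient of $x_j$ in $\dot x_k$ is zero.
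\end{proof}

\paragraph{Proof of Theorem~\ref{thm:stable}.}
Let $e(\theta')\leq2$ be the left side of \eqref{eq:stable}. If \eqref{eq:stable} fails for every constant, there are models $\theta^n\in\Theta_l$ such that $e(\theta^n)>n\eta_n$ for every relabeling of $\theta^n$, where $\eta_n=\|\PP_\theta-\PP_{\theta^n}\|$. In particular, $\eta_n\to0$.

\emph{Step 1: fixing the labels.} Let $V_0$ be the span of the roles of $\theta$. Choose quadrants $B_1,\dots,B_N$, that is, sets of the form $(-\infty,a]$, such that
\[
L\mu=\big(\mu(\R^2),\mu(B_1),\dots,\mu(B_N)\big)
\]
is injective on $V_0$. For an array $z$ of weights $v_r$ and vectors $x_{r,k}$, put $\Phi(z)=\sum_rv_r\prod_kx_{r,k}$. Each coefficient of $\Phi(v^n,LP^n)$ is a fixed finite sum of $\PP_{\theta^n}$-probabilities of products of the sets $\R^2,B_1,\dots,B_N$. Hence
\[
|\Phi(v^n,LP^n)-\Phi(v,LP)|=O(\eta_n).
\]
The arrays $(v^n,LP^n)$ are bounded, and all their vectors have first coordinate one. By the uniqueness proved above, every limit point is a relabeling of $(v,LP)$. After passing to a subsequence and relabeling, we may assume that $(v^n,LP^n)\to(v,LP)$.

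\emph{Step 2: adding a moving quadrant.} Choose a quadrant $B^n$ such that
\[
\max_{r,k}|(P_{r,k}-P^n_{r,k})(B^n)|\geq\tfrac12\max_{r,k}\|P_{r,k}-P^n_{r,k}\|.
\]
Put $L_n\mu=(L\mu,\mu(B^n))$, $z_n=(v,L_nP)$ and $z'_n=(v^n,L_nP^n)$. In the maximum norm,
\begin{equation}\label{eq:ratio}
|z'_n-z_n|\geq\tfrac13e(\theta^n)>0,\qquad|\Phi(z'_n)-\Phi(z_n)|=O(\eta_n)=o(|z'_n-z_n|).
\end{equation}
Along a further subsequence, $z_n\to z$ and $z'_n\to z'$, with $\Phi(z)=\Phi(z')$. The restrictions of $L_n$ to $V_0$ then converge to a linear map, which is injective because its first coordinates are $L$. So $z$ satisfies the same hypotheses as $\theta$, and $z'$ is a relabeling of $z$. By Step 1, $z$ and $z'$ agree in the coordinates given by $L$. In these coordinates, different regimes have different sets of roles, and the roles of a regime are distinct. The relabeling is therefore trivial, and $z'=z$.

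\emph{Step 3: the contradiction.} The map $\Phi$ is polynomial. By \eqref{eq:ratio}, a limit point of $(z'_n-z_n)/|z'_n-z_n|$ is a nonzero vector $(\dot v,\dot x)$ in the kernel of its differential at $z$. Lemma~\ref{lem:rigid} gives $\dot x_{r,k}\in\R x_{r,k}$. The first coordinate of $\dot x_{r,k}$ is zero and that of $x_{r,k}$ is one, so $\dot x=0$. The terms of a unique decomposition are linearly independent, since a dependence would allow one of them to be eliminated. Hence $\dot v=0$ as well. This contradiction proves \eqref{eq:stable}.

\emph{Step 4: swap probabilities.} We claim that under \eqref{K} or \eqref{G}, the $l\cdot d!$ measures $P_{r,Q}$ are linearly independent. We view them as tensors in $V_0^{\otimes d}$. Under \eqref{G}, they are distinct tensor products of basis vectors. Under \eqref{K}, suppose that $\sum_rT_r=0$, where $T_r=\sum_Qc_{r,Q}P_{r,Q}$ and the coefficients are not all zero. By regularity, $T_r\neq0$ whenever some $c_{r,Q}\neq0$. A minimal nonempty set $S$ of nonzero terms with sum zero is connected and has $|S|\geq2$. Theorem~\ref{thm:split} gives $N_S\leq d+|S|-2$, contrary to \eqref{K}. This proves the claim.

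Relabel $\theta'$ so that \eqref{eq:stable} holds. Distribution functions of product measures multiply, so $\|P_{r,Q}-P'_{r,Q}\|\leq d\,e(\theta')$. By \eqref{eq:law},
\[
\Big\|\sum_{r,Q}(v_rw_{r,Q}-v'_rw'_{r,Q})P_{r,Q}\Big\|\leq\|\PP_\theta-\PP_{\theta'}\|+d\,e(\theta').
\]
By the claim and the equivalence of norms in finite dimension, the left side is at least $c_\theta\sum_{r,Q}|v_rw_{r,Q}-v'_rw'_{r,Q}|$ for some $c_\theta>0$. Finally,
\[
v_r\sum_Q|w_{r,Q}-w'_{r,Q}|\leq\sum_Q|v_rw_{r,Q}-v'_rw'_{r,Q}|+|v_r-v'_r|.
\]
Since $v_r>0$, this proves \eqref{eq:swap}. \qed

\section{Proof of the sharpness proposition}
\label{app:sharp}

In both constructions $\Pi$ is the identity. When fewer than $d$ roles are specified, we complete all regimes of both models with the same additional, distinct Gaussian roles.

\paragraph{Proof of Proposition~\ref{prop:sharp}(i).}
For $m\leq d$, take $2m$ distinct Gaussian distributions $a_j,b_j$ and put
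\[
T(t)=\bigotimes_{j=1}^m\big((1-t)a_j+tb_j\big),\qquad0\leq t\leq1.
\]
This is a polynomial of degree $m$ in $t$, so its finite difference of order $m+1$ vanishes:
\begin{equation}\label{eq:diff}
\sum_{i\text{ even}}2^{-m}\binom{m+1}iT\Big(\frac i{m+1}\Big)=\sum_{i\text{ odd}}2^{-m}\binom{m+1}iT\Big(\frac i{m+1}\Big),
\end{equation}
where $0\leq i\leq m+1$. The two sides are regular models with no regime in common. Any set $S$ of at least two of these regimes has $N_S=d+m$. For $m=2l-2$, each side has $l$ regimes, and $d+m\geq d+2|S|-1$ holds exactly when $|S|\leq l-1$. For $|S|=l$ it fails by one. \qed

With $m=d=11$, Equation~\eqref{eq:diff} equates a model with seven regimes to one with six, although any two regimes have $22$ independent roles.

\paragraph{Proof of Proposition~\ref{prop:sharp}(ii).}
We first choose a code by the Gilbert--Varshamov argument. A uniformly random subspace $C\subseteq\mathbb F_2^{2m}$ of dimension $m$ contains a given nonzero vector with probability less than $2^{-m}$. The number of vectors of Hamming weight at most $m/5$ is at most $2^{2mH(1/10)}<2^m$, where $H$ is the binary entropy. So some such $C$ has minimum distance greater than $m/5$.

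Take distinct points $\mu_1,\dots,\mu_{2m}\in\R^2$, and put $a_{j,0}=\mathcal N(\mu_j,2I_2)$ and $a_{j,1}=\mathcal N(\mu_j,I_2)$. The density of $a_{j,1}$ is at most twice that of $a_{j,0}$, so the measures $a_{j,0}\pm\frac12a_{j,1}$ are nonnegative and nonzero. Let $C^\perp$ be the dual code, which also has $2^m$ elements, and let $|c|$ denote the weight of $c$. Expanding the right side and using the orthogonality of characters gives
\[
\sum_{c\in C}2^{-|c|}\bigotimes_{j=1}^{2m}a_{j,c_j}
=2^{-m}\sum_{u\in C^\perp}\bigotimes_{j=1}^{2m}\Big(a_{j,0}+\tfrac12(-1)^{u_j}a_{j,1}\Big).
\]
After normalization, each side is a model with $l=2^m$ regimes of positive probability. The left side is Gaussian and regular, and any two of its regimes differ in more than $m/5$ roles. None of the displayed roles on the right is Gaussian, so the regimes are not identified. \qed

With $C=\{00,11\}$, the same identity gives two Gaussian regimes that differ in two roles and are not identified.

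\end{document}
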